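# The Optimal Error of Private Rank Aggregation from Noisy Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private versions of Borda's method and of quicksort see the voters only through counts perturbed with Laplace noise, and they divide the privacy budget among those counts. The exponential mechanism works differently and has a stronger guarantee. For $m$ items, $n$ voters and *signal* $s=\epsilon n$, its normalized Kemeny score is within $O(m\log m/s)$ of optimal. We ask whether some better choice of counts could do as well.

We answer this for algorithms that adaptively ask Laplace-noised counting queries under sequential composition, with $\epsilon\le1$ and no limit on computation. Up to factors polylogarithmic in $m$, their optimal worst-case additive error is $m/s$ for $m\le s\le m^{5/3}$, then $s^{-2/5}$ until $s=m^{5/2}$, and $m^{3/2}/s$ afterwards. The last rate is tight up to a constant. Noisy counts therefore keep up with the exponential mechanism until the signal reaches about $m^{5/3}$, and then fall behind by a factor that grows to nearly $\sqrt m$.

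## 1 Introduction

A private rank aggregator must summarize many people's rankings without depending much on any one of them. Hay, Elagina and Miklau [11] proposed two ways to build one. The first takes a non-private method and adds Laplace noise to each statistic it uses. This gives their algorithms P-BORDA and P-SORT. The second, P-SAMPLE, draws a whole ranking from the exponential mechanism. Of the three, only P-SAMPLE is guaranteed to approach the Kemeny optimum on every input. Yet P-BORDA did best in their experiments when data was scarce, and they suggested that the right strategy may depend on the strength of the signal.

It is easy to blame the weak guarantees of P-BORDA and P-SORT on their non-private ancestors, which are only approximation algorithms. One could measure other statistics, choose them adaptively, divide the budget unevenly, and spend exponential time on the answers. We determine how much can be gained by all of these changes together.

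We call an algorithm a *counting algorithm* if it accesses the database only through Laplace-noised sums of bounded functions of a ranking, and the budgets of these sums add up to at most $\epsilon$. Error is the expected excess average Kendall tau distance, divided by $\binom m2$, on the worst database. For $\epsilon\le1$ and $s=\epsilon n$, the optimal errors are as follows. Tildes hide powers of $\log(2m)$.

| Signal | Counting algorithms (this paper) | All $\epsilon$-private algorithms [1, 11] |
|---|---|---|
| $m\le s\le m^{5/3}$ | $\tilde\Theta(m/s)$ | $\tilde\Theta(m/s)$ |
| $m^{5/3}\le s\le m^{5/2}$ | $\tilde\Theta(s^{-2/5})$ | $\tilde\Theta(m/s)$ |
| $s\ge m^{5/2}$ | $\Theta(m^{3/2}/s)$ | $\tilde\Theta(m/s)$ |

We make three contributions.

- We prove that for $s\ge 1$ every counting algorithm has error $\Omega(\min\{s^{-2/5},m^{3/2}/s\})$. The best earlier bound we know of is $\Omega(\min\{1,m/s\})$, which holds for all private algorithms and so cannot separate the two designs.
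- We give a counting algorithm, P-PIVOT, with error $\tilde O(m/s+s^{-2/5})$ for $s\le m^{5/2}$. Like P-SAMPLE, and unlike constant-factor approximations, it competes with the optimum itself.
- We show that for $s\ge m^{5/2}$, asking every pairwise comparison once is optimal among counting algorithms, up to a constant factor.

These results concern accuracy, and we do not claim polynomial running time. The lower bound concerns purely additive error and sequential composition. It does not cover mechanisms, such as noisy histograms, that charge only once for many counts on disjoint sets of voters.

Section 2 defines the model. Section 3 presents the two algorithms, and Section 4 proves the lower and upper bounds. We discuss related work in Section 5 and conclude in Section 6.

## 2 Background

**2.1 Rankings and error.** A ranking $\tau$ assigns the positions $0,\dots,m-1$ to $m\ge2$ items. Let $D=\binom m2$. The *margin matrix* of a database $T$ of $n$ rankings, and the *score* of a ranking $\sigma$, are
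$$W_{ij}=\frac1n\sum_{\tau\in T}\operatorname{sgn}(\tau(j)-\tau(i)),\qquad S_W(\sigma)=\sum_{i<j}W_{ij}\operatorname{sgn}(\sigma(j)-\sigma(i)).$$
The average Kendall tau distance from $\sigma$ to $T$ is $(D-S_W(\sigma))/2$. The normalized *error* of $\sigma$ is therefore $(\max S_W-S_W(\sigma))/(2D)\in[0,1]$. The error of an algorithm is the maximum, over databases of size $n$, of the expected error of its output.

A ranking and its reverse cancel in every margin. We call a fixed collection of such pairs *padding*.

**2.2 Counting algorithms.** Our model is the pure-privacy form of the SuLQ interface [3].

DEFINITION 1. (COUNTING ALGORITHM) *A counting algorithm is given $m,n,\epsilon$ and runs for a number of rounds bounded by an arbitrary function of them. In round $t$ it uses its coins and earlier answers to choose a function $f_t$ from rankings to $[-1,1]$ and a budget $\epsilon_t>0$. It receives*
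$$\sum_{\tau\in T}f_t(\tau)+\mathrm{Laplace}(1/\epsilon_t).$$
*On every run $\sum_t\epsilon_t\le\epsilon$. It has no other access to $T$, and it outputs a ranking.*

Such an algorithm is $\epsilon$-differentially private under addition or removal of a ranking [5], whether or not the parameter $n$ equals $|T|$. P-SORT is a counting algorithm whose queries are comparisons. P-BORDA is one that spends $\epsilon/m$ on each centered and rescaled Borda score.

We assume $\epsilon\le1$ throughout, and we account for the budget in units of signal. Estimating the *average* of a function with values in $[-b,b]$, with noise $\mathrm{Laplace}(\nu)$, *costs* $b/\nu$. The total cost may be at most $s=\epsilon n$.

**2.3 Standard tools.** Besides the usual scalar and matrix concentration inequalities [21, 22], we use the following facts.

- **(T1) Kashin representation** [15]. For each $d$ there is a $d\times2d$ matrix $V$ with $VV^\top=I$ such that every vector of norm at most 1 equals $Vc$ for some $c$ with $\|c\|_\infty=O(d^{-1/2})$.
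- **(T2) Dual Sudakov inequality** [14]. Given $M$ vectors of norm at most $a$, a Euclidean ball of radius $b$ can be covered by $\exp(O((ab/\eta)^2\log 2M))$ sets, on each of which the inner product with every given vector varies by at most $\eta$.
- **(T3) Maurey's lemma** [22]. The convex hull of $M$ points of norm at most 2 can be covered by $M^{\lceil4/\eta\rceil}$ balls of radius $\sqrt\eta$.
- **(T4) Dudley's bound**, with symmetrization [20]. Suppose that on an i.i.d. sample of size $\ell$, a function class has largest root mean square $R$ and sup-norm covering numbers $\mathcal N(\eta)$. For any $\eta_0>0$, the expected largest deviation of a sample mean from its expectation is
$$O\Big(\eta_0+\ell^{-1/2}\,\mathbb E\int_{\eta_0}^{\max(R,\eta_0)}\sqrt{\ln\mathcal N(\eta)}\,d\eta\Big).$$
- **(T5) Matrix Chernoff bounds** [21]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. Then $\mathbb E\|X\|\le2\|\mathbb EX\|+b\ln d$. If $\mathbb EX=I$, then $X\succeq I/2$ except with probability $de^{-1/(8b)}$.

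## 3 Aggregation from noisy counts

We describe one algorithm for high signal and one for low and intermediate signal.

**3.1 Comparing all pairs.** The first algorithm is the obvious one.

DEFINITION 2. (P-PAIRS) *Estimate each $W_{ij}$, $i<j$, with noise $\mathrm{Laplace}(D/s)$. Return a ranking of maximum score under the estimates.*

**3.2 The score as a quadratic form.** The second algorithm uses a geometric form of the score. Complex inner products $\langle\cdot,\cdot\rangle$ are conjugate-linear in the first argument, and we write $(x,y)=\operatorname{Re}\langle x,y\rangle$.

Identify the positions, in order, with leaves of a complete binary tree of depth $h=\lceil\log_2m\rceil$. Let $a(p)$ have one coordinate for each internal node. The coordinate is $1/\sqrt h$ if $p$ lies under the node's left child, $\mathrm i/\sqrt h$ if $p$ lies under its right child, and 0 otherwise. Then $a(p)$ is a unit vector and $\operatorname{Im}\langle a(p),a(p')\rangle=\operatorname{sgn}(p'-p)/h$. Define the unit vectors
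$$u_i=\tfrac1{\sqrt n}\big(a(\tau(i))\big)_{\tau\in T},\qquad b(p)=b_+(p)\oplus b_-(p)=\tfrac1{\sqrt2}\big(\overline{a(p)}\oplus a(p)\big).$$
The algorithm does not know the $u_i$. However, $\langle u_i,u_j\rangle$ is the average over voters of a known function of modulus at most 1, and its imaginary part is $W_{ij}/h$.

A combination $z$ of tensors $u_i\otimes b$ has two blocks, $z_+$ and $z_-$. Let $J$ negate the second block, and put $Q(z)=(z,Jz)=\|z_+\|^2-\|z_-\|^2$. For any map $x$ from items to positions, with ties allowed, let $z_x=\frac1m\sum_iu_i\otimes b(x(i))$. Since $\langle b(p),Jb(p')\rangle=-\mathrm i\operatorname{sgn}(p'-p)/h$,
$$Q(z_x)=\frac{2S_W(x)}{m^2h^2}.\tag{3.1}$$
Here ties contribute zero to $S_W(x)$, so breaking them at random preserves the expected score. It thus suffices to find $x$ for which $Q(z_x)$ is nearly the maximum of $Q$ over $\mathcal Z=\operatorname{conv}\{z_x\}$.

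The form $Q$ is not concave, but it becomes so once we fix a guess $g$ for $z_+$. Define
$$F_g(z)=Q(z)-\|z_+-g\|^2=2(z_+,g)-\|g\|^2-\|z_-\|^2,\qquad\Phi(g)=\max_{\mathcal Z}F_g .$$
We evaluate guesses through the dual function
$$L(w)=2\max_{z\in\mathcal Z}(z,Jw)-Q(w)=\max_{z\in\mathcal Z}\big[F_{w_+}(z)+\|z_--w_-\|^2\big].$$
If $z^*$ maximizes $F_g$ over $\mathcal Z$, then
$$L(g\oplus w_-)\ge\Phi(g)\ \text{ for all }w_-,\qquad L(g\oplus z^*_-)=\Phi(g).\tag{3.2}$$
The equality holds because, for $w=g\oplus z^*_-$, the bracket is the tangent to $F_g$ at $z^*$.

**3.3 Aggregation with pivots.** Let $q\le m$ be a power of two, and let $j_1,\dots,j_q$ be independent uniform items, called *pivots*. Let $U$ be the matrix with columns $u_{j_t}/\sqrt q$, and let $G=U^*U$. The *profile* of item $i$ is $\pi_i=U^*u_i\in\mathbb C^q$. It is the average over voters of a known vector function of norm at most 1.

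We only consider vectors $w$ built from the pivots. Let
$$\mathcal B=\operatorname{conv}\{\pm b_+(p)\}_p\times\operatorname{conv}\{\pm b_-(p)\}_p,\qquad\Theta=\big\{q^{-1/2}(\theta_1,\dots,\theta_q):\theta_t\in2\mathcal B\big\}.$$
Every $\theta\in\Theta$ has norm at most 2, and its blocks $\theta_+$ and $\theta_-$ can be chosen independently. For $w_\theta=(U\otimes I)\theta$ we have
$$L(w_\theta)=\frac2m\sum_i\psi(\pi_i,\theta)-(\theta,(G\otimes J)\theta),\qquad\psi(\pi,\theta)=\max_p\,(\pi\otimes b(p),J\theta).\tag{3.3}$$
Measuring every profile accurately would cost too much. We instead measure many profiles coarsely and a few precisely.

DEFINITION 3. (P-PIVOT) *Draw the pivots and proceed as follows.*

1. *For each pair of pivots, estimate the real and imaginary parts of $\langle u_{j_t},u_{j_{t'}}\rangle$ with noise scale $q^{-1/2}$. This gives a Hermitian estimate $\hat G$ of $G$. Let $P_k$ project onto the top $k$ eigenvectors of $\hat G$.*
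2. *A level-$k$ estimate $\hat\pi_i^{(k)}$ is obtained as follows. Expand each voter's contribution to $P_k\pi_i$ by (T1), in real dimension $2k$. Estimate the averages of the $4k$ coefficients with fresh noise of scale $1/k$, and apply $V$. Set $\hat\pi_i^{(1/2)}=0$.*
3. *For $k=1,2,4,\dots,q$, draw a multiset $I_k$ of $q^2/k$ independent uniform items. Obtain estimates of levels $k$ and $k/2$ for each, and put*
$$\hat L(\theta)=\sum_k\frac2{|I_k|}\sum_{i\in I_k}\Big[\psi(\hat\pi_i^{(k)},\theta)-\psi(\hat\pi_i^{(k/2)},\theta)\Big]-(\theta,(\hat G\otimes J)\theta).$$
*Choose $\theta_+$ to maximize $\min_{\theta_-}\hat L(\theta)$, and let $g=(w_\theta)_+$.*
4. *Visit the items in a uniformly random order $i_1,\dots,i_m$. Let $z_t$ be the average of $u_i\otimes b(x(i))$ over the first $t$ of them, with $z_0=0$. At step $t$, write $\nabla F_g(z_{t-1})=2(g\oplus-(z_{t-1})_-)$ as $\sum_ju_j\otimes\beta_j$. The $\beta_j$ are known from $\theta_+$ and the earlier choices. Estimate every real coordinate of $\sum_j\langle u_{i_t},u_j\rangle\beta_j$ with noise scale $1/q$, obtaining $\hat v$. Let $x(i_t)$ be a position $p$ that maximizes $(b(p),\hat v)$.*
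5. *Sort the items by $x$, breaking ties at random.*

PROPOSITION 3.1. *P-PIVOT has total cost $O(q^{5/2}+mq\sqrt h)$.*

*Proof.* Step 1 makes $O(q^2)$ queries of cost $\sqrt q$. A level-$k$ estimate makes $4k$ queries of cost $O(\sqrt k)$, so Step 3 costs $\sum_k(q^2/k)\,O(k^{3/2})=O(q^{5/2})$. In Step 4, coordinate $v$ is the average of a function bounded by $\sum_j|\beta_{j,v}|$. Elements of $\mathcal B$ have $\ell_1$ norm at most $\sqrt{2h}$, so $\sum_j\|\beta_j\|_1=O(\sqrt h)$. Each item therefore costs $O(q\sqrt h)$. ∎

## 4 Theoretical analysis

Our main result limits every counting algorithm, however it chooses its queries.

THEOREM 4.1. *Let $m\ge2$, $\epsilon\le1$ and $s=\epsilon n\ge1$. Every counting algorithm has error*
$$\Omega\Big(\min\Big\{1,\frac ms\Big\}+\min\Big\{s^{-2/5},\frac{m^{3/2}}s\Big\}\Big).$$

The two algorithms of Section 3 match this bound.

THEOREM 4.2. *P-PAIRS has error $O(m^{3/2}/s)$.*

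THEOREM 4.3. *P-PIVOT with $q\le m$ pivots has error $\tilde O(1/q)$. Consequently, for $s\le m^{5/2}$, some counting algorithm has error $\tilde O(m/s+s^{-2/5})$.*

Together these give the table in Section 1. The exponent $5/2$ has a short explanation. On rankings drawn from a set of size $e^{O(N)}$, noisy counts reveal only $O(s^{2/3}N^{1/3})$ nats. We construct such databases on which error $o(1/N)$ requires $\Omega(N^2)$ nats. This forces $s=\Omega(N^{5/2})$.

**4.1 What noisy counts reveal.** Each informative answer helps to predict a random voter, and there is only so much to predict. Write $\bar f(T)$ for the average of $f$ over $T$.

LEMMA 4.1. *Let $T$ be a random nonempty database with rankings in a fixed set $\mathcal U$. For a bounded number of rounds, an analyst adaptively chooses $f_t$ with values in $[-1,1]$ and $c_t\ge0$. She observes $Y_t=c_t\bar f_t(T)+Z_t$, where the $Z_t$ are independent standard normals. Her view $\Pi$, including her coins, satisfies*
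$$I(T;\Pi)\le\Big(\mathbb E\sum_tc_t\Big)^{2/3}(2\ln|\mathcal U|)^{1/3}.$$

*Proof.* Condition on the coins and the answers before round $t$. Put $v=\operatorname{Var}(c_t\bar f_t(T))$ and $e_t=\operatorname{Var}(\mathbb E[\bar f_t(T)\mid Y_t])$. The conditional mean explains at least as much variance as the best linear predictor, so $c_t^2e_t\ge v^2/(1+v)$. By the Gaussian channel bound, the information gained in this round is at most
$$\tfrac12\ln(1+v)\le\Big(\frac{v^2}{1+v}\Big)^{1/3}\le c_t^{2/3}e_t^{1/3}.$$
For the first inequality, use $\ln(1+v)\le v$ when $v\le1$, and $\ln(1+v)\le\frac3e(2v)^{1/3}$ when $v\ge1$.

Let $\tau$ be a uniform member of $T$, independent of $\Pi$ given $T$. Given any part of the view, $f_t(\tau)$ and $\bar f_t(T)$ have the same mean. By Pinsker's inequality, round $t$ therefore gives at least $e_t/2$ nats about $\tau$. The chain rule yields $\mathbb E\sum_te_t\le2I(\tau;\Pi)\le2\ln|\mathcal U|$. Now sum the displayed bound over $t$, take expectations, and apply Hölder's inequality. ∎

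**4.2 A problem that needs much information.** Let $N$ be a large power of two. Let $r=\rho N$, where $\rho\le1/2$ is a constant power of $1/2$ fixed in Lemma 4.3. Put $\kappa=\rho^2/200$.

We need a map $\mathrm{Enc}:\{\pm1\}^r\to\{\pm1\}^N$ with two properties. Each output is a product of four inputs, possibly repeated. No nonempty set of at most $\kappa N$ outputs has a constant product.

Choose the four indices of each output independently and uniformly. A set of $t$ outputs has a constant product only if its $4t$ indices can be matched into equal pairs, which has probability at most $(4t/r)^{2t}$. Since
$$\sum_{1\le t\le\kappa N}(eN/t)^t(4t/r)^{2t}\le\sum_{t\ge1}(16e\kappa/\rho^2)^t<1,$$
the map exists.

A *noisy codeword* is $\mathrm{Enc}(\omega)$ for uniform $\omega$, with each coordinate flipped independently with probability $1/4$. Let $\chi$ be its density relative to the uniform distribution. The Fourier coefficients of $\chi$ vanish on nonempty sets of size at most $\kappa N$, and the noise damps the rest. Hence $|\hat\chi(S)|\le2^{-\kappa N}$ for all $S\ne\emptyset$.

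We use two distributions on pairs of matrices $A,B\in\{\pm1\}^{r\times N}$. Under the *null* distribution they are independent and uniform. Under the *planted* distribution, one uniformly chosen row of $B$ is replaced by the coordinatewise product of the same row of $A$ and a noisy codeword. The likelihood ratio is $\frac1r\sum_i\chi(A_i\odot B_i)$, where subscripts denote rows.

LEMMA 4.2. *Let $\Pi$ be a randomized function of $(A,B)$. Suppose that under the null distribution $A$ and $B$ are independent given $\Pi$, and let $I=I(A,B;\Pi)$ under that distribution. Then the null and planted laws of $\Pi$ are within total variation distance $2I/(\kappa rN)+o(1)$.*

*Proof.* Fix $\Pi$. Let $p_i$ and $p'_i$ be the null posterior densities of $A_i$ and $B_i$, and let $d_i$ and $d_i'$ be their divergences from uniform. Divergence from a product measure is superadditive, so $\mathbb E\sum_i(d_i+d_i')\le I$.

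Put $\lambda=\kappa N/2$, and set $p_i$ to zero wherever it exceeds $e^\lambda$. Since $\mathbb E_{p_i}(\ln p_i)_+\le d_i+1$, this removes mass at most $(d_i+1)/\lambda$. What remains has squared $L^2$ norm at most $e^\lambda$. Do the same for $p_i'$. Because $\chi\ge0$, truncation only lowers the following expectation. Fourier expansion and Cauchy–Schwarz then give
$$\mathbb E[\chi(A_i\odot B_i)\mid\Pi]\ge1-\frac{d_i+d'_i+2}\lambda-2^{-\kappa N}e^\lambda .$$
The average of the left side over $i$ is the likelihood ratio $\ell(\Pi)$. So the total variation distance $\mathbb E(1-\ell(\Pi))_+$ is at most $(I+2r)/(r\lambda)+o(1)$. ∎

The two distributions can nevertheless be told apart by optimization. Let $H$ consist of $r$ rows of an $N\times N$ Hadamard matrix. Define
$$\operatorname{val}(A,B)=\max\Big[\frac2Nx^\top H^\top(Ay+By')+\#\{j:y_jy'_j=\mathrm{Enc}(\omega)_j\}\Big],$$
where the maximum is over $x,y,y'\in\{\pm1\}^N$ and $\omega\in\{\pm1\}^r$.

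LEMMA 4.3. *If $\rho$ is a small enough constant, then with probability $1-o(1)$ we have $\operatorname{val}\ge4.7N$ under the planted distribution and $\operatorname{val}\le4.6N$ under the null distribution.*

*Proof.* If row $i$ is planted, take $x=H_i$, $y=A_i$, $y'=B_i$ and the planted $\omega$. The first term is $4N$, and the second is binomial with mean $0.75N$.

For the null case, replace $Hx/N$ by an arbitrary vector $c$ in the unit ball of $\mathbb R^r$. Fix $c$ and $\omega$, and put $\alpha=(A^\top c)_j$ and $\beta=(B^\top c)_j$. Coordinate $j$ contributes
$$\max_{y_j,y'_j}\big[2y_j\alpha+2y_j'\beta+\mathbf 1\{y_jy_j'=\mathrm{Enc}(\omega)_j\}\big]\le2+\alpha^2+\beta^2+\mathbf 1\{\alpha\beta\,\mathrm{Enc}(\omega)_j>0\}.$$
Indeed, $2y_j\alpha\le1+\alpha^2$, and likewise for $\beta$. If the left indicator is 1 and the right one is 0, then one of $y_j\alpha$ and $y'_j\beta$ is nonpositive, which saves 1.

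The right side has mean at most $4.5$. The contributions are independent across $j$ and lie in $[0,2|\alpha|+2|\beta|+1]$, so they are subgaussian with an absolute constant. Their sum exceeds $4.55N$ with probability $e^{-\Omega(N)}$.

As a function of $c$, the sum has Lipschitz constant at most $2\sqrt N(\|A\|+\|B\|)$, which is $O(N)$ with probability $1-o(1)$. A net of $e^{O(r)}$ vectors $c$ therefore determines the maximum to within $0.05N$. None of these constants depends on $\rho$. For small $\rho$, a union bound over the net and the $2^r$ choices of $\omega$ completes the proof. ∎

**4.3 Encoding the problem in rankings.** For a $d\times d$ matrix $M$, let $\operatorname{bil}(M)=\max\xi^\top M\eta$ over $\xi,\eta\in[-1,1]^d$. Let $\mathcal C$ be the convex hull of the matrices $\xi\eta^\top$ with $\xi,\eta\in[-1,1]^d$.

We first write $\operatorname{val}$ in this form. For $t\in\{\pm1\}^6$, sum $|\langle v,t\rangle|$ over the 32 sign vectors $v$ whose coordinates have product 1. The sum is $2\cdot6+30\cdot2=72$ if the coordinates of $t$ have product 1, and $12\cdot4=48$ otherwise. Let $t_j$ list $y_j$, $y_j'$ and the four inputs of $\mathrm{Enc}(\omega)_j$. With new sign variables $x_{j,v}$,
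$$\operatorname{val}(A,B)+2N=\max\Big[\frac2Nx^\top H^\top Ay+\frac2Nx^\top H^\top By'+\frac1{24}\sum_{j,v}x_{j,v}\langle v,t_j\rangle\Big].$$
This is bilinear in the $x$-variables and $(y,y',\omega)$. After adding zero columns, it equals $\operatorname{bil}(M_A+M_B+M_0)$ with $d=33N$, where the three matrices correspond to the three terms.

All three matrices lie in $\mathcal C$. The matrix $M_A$ is $2\rho$ times an average of the rank-one matrices $H_iA_i^\top$, extended by zeros, and similarly for $M_B$. The rows of $M_0$ have $\ell_1$ norm at most 1, and $M_0=\mathbb E[(M_0\eta)\eta^\top]$ for a uniform sign vector $\eta$.

LEMMA 4.4. *Let $m\ge10d$. There are a set $\mathcal U$ of $e^{O(d)}$ rankings, an affine map $M\mapsto W(M)$, and numbers $S_0$ and $\Lambda=\Theta(m^2/d^2)$ with the following property. For every $M\in\mathcal C$, the matrix $W(M)$ is the margin matrix of a distribution on $\mathcal U$, and*
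$$\max_\sigma S_{W(M)}(\sigma)=S_0+\Lambda\operatorname{bil}(M).$$

*Proof.* Let $M'=\begin{pmatrix}M&-M\\-M&M\end{pmatrix}$. Its entries lie in $[-1,1]$ and sum to zero. The maximum of $\xi^\top M'\eta$ over $0/1$ vectors is $\operatorname{bil}(M)$.

Put $t=\lfloor m/(10d)\rfloor$. Form $2d$ *row classes* and $2d$ *column classes* of $t$ items each, and three *anchor classes* of $2dt$ items each. Any leftover items form one more class. The nonzero margins in $40\,W(M)$ are as follows.

- Column class $b$ precedes row class $a$ with margin $M'_{ab}$.
- With margin 1, each row class precedes anchor 1, follows anchor 2, and precedes anchor 3. Column classes have the opposite margins.
- Each anchor precedes every later anchor with margin 10.

To realize these margins, let $X$ and $Y$ be disjoint unions of classes and let $Z$ be the remaining items, each listed in a fixed order. Mix the rankings $(X,Y,Z)$ and $(Z^{\rm rev},X^{\rm rev},Y^{\rm rev})$ equally. This gives margin 1 from $X$ to $Y$ and margin 0 on all other pairs. Let $\mathcal U$ consist of these at most $2\cdot3^{4d+4}$ rankings. A rank-one sign matrix is a sum of four such patterns, and $M'$ is a convex combination of rank-one sign matrices. The anchor margins are a sum of $6+30$ patterns. So $W(M)$ is a convex combination of patterns.

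Some optimal ranking keeps each class contiguous. To see this, take any ranking, pick a uniform representative of each class, and order the classes as their representatives are ordered. This preserves the expected score.

Measure scores in units of $t^2/40$. Misordering two anchors loses $80d^2$, while all other terms have total absolute weight at most $28d^2$. So in an optimum the anchors are in order, and they define four gaps. A row class earns $2d$ from the anchors in gaps 1 and 3, and $-2d$ in gaps 2 and 4. For column classes it is the reverse. Moving a class to a favorable gap gains $4d$ and loses at most $4d$ through $M'$. We may thus assume that every class is in a favorable gap.

Let $\xi$ indicate the row classes in gap 3, and let $\eta$ indicate the column classes in gap 2. Column class $b$ precedes row class $a$ exactly when $\xi_a\eta_b=1$. The score is therefore a constant independent of $M$, plus $\sum_{a,b}M'_{ab}(2\xi_a\eta_b-1)=2\xi^\top M'\eta$. The lemma follows with $\Lambda=t^2/20$. ∎

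**4.4 Proof of Theorem 4.1.** The first term is the known packing bound [1, 10], which we recall. There are $\mathsf M\ge\max(2,e^{cm})$ rankings at pairwise distance $\Omega(m^2)$, for an absolute $c>0$. To get them, order half of the items, and place each other item before or after that half according to a word of a good binary code.

Take $1\le k\le n$ with $k\equiv n\pmod 2$, $k=\Theta(\min\{n,m/\epsilon\})$ and $\epsilon k\le cm/2+2$. Consider disjoint balls of radius $\Omega(m^2)$ around the $\mathsf M$ rankings. On $n-k$ padding voters, the output lands in one of these balls with probability at most $1/\mathsf M$. Adding $k$ copies of that ball's center multiplies the odds by at most $e^{2\epsilon k}\le e^4\mathsf M$. So with constant probability the output misses the ball, and the error is $\Omega(k/n)$.

For the second term, let $\gamma>0$ be a small constant. Let $N$ be the largest power of two with $330N\le m$ and $3\gamma N^{5/2}\le s$. If no such $N$ exceeds a large constant, then $m$ or $s$ is bounded, and the first term dominates. Otherwise $N=\Theta(\min\{m,s^{2/5}\})$, and it suffices to prove error $\Omega(N^{3/2}/s)$.

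*The database.* Let $k$ be the largest integer with $k\le\gamma N^{5/2}/\epsilon$ and $k\equiv n\pmod2$. By sampling, for each $M\in\mathcal C$ there is a database of $k$ rankings from $\mathcal U$ whose $D$ margins are within $D/\sqrt k$ of $W(M)$ in $\ell_1$ norm. Fix such databases $T_A,T_B,T_0$ for $M_A,M_B,M_0$, each depending only on its own matrix. Let $W^\circ$ be the margin matrix of their union. Add $n-3k$ padding voters to obtain $T$, whose margin matrix is $(3k/n)W^\circ$.

Put $\Delta=\Lambda N/30=\Theta(m^2/N)$ and $S_1=S_0+2.2\Lambda N$. Since $\epsilon\le1$, we have $D/\sqrt k=o(\Delta)$. Apply Lemma 4.4 to $(M_A+M_B+M_0)/3$, and then Lemma 4.3. With probability $1-o(1)$,
$$\max S_{W^\circ}\le S_1+o(\Delta)\ \text{ (null)},\qquad\max S_{W^\circ}\ge S_1+\Delta-o(\Delta)\ \text{ (planted)}.$$

*An accurate algorithm distinguishes the cases.* Suppose a counting algorithm has error at most $\frac{3k}n\cdot\frac\Delta{200D}$, a quantity of order $N^{3/2}/s$. By Markov's inequality, its output $\sigma$ satisfies $S_{W^\circ}(\sigma)\ge\max S_{W^\circ}-\Delta/4$ with probability at least $0.96$.

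Append one query: the fraction of pairs on which a voter agrees with $\sigma$, minus the fraction on which the voter disagrees. Its sum over $T$ is $3kS_{W^\circ}(\sigma)/D$. With extra budget $\epsilon'=40D/(3k\Delta)=O(N/k)$, it gives $S_{W^\circ}(\sigma)$ with noise $\mathrm{Laplace}(\Delta/40)$. Comparing this value with $S_1+\Delta/2$ distinguishes the two distributions with advantage at least $0.9$.

*No counting algorithm does so.* A $\mathrm{Laplace}(1/\epsilon_t)$ variable has the law of $\sqrt{X_t}(Z_t+Z_t')/\epsilon_t$, where $X_t$ is standard exponential and $Z_t,Z'_t$ are standard normal, all independent. Put $c_t=k\epsilon_t/\sqrt{X_t}$. Let $\Pi$ consist of the algorithm's coins and, for every round including the appended one,
$$X_t,\qquad c_t\bar f_t(T_A)+Z_t,\qquad c_t\bar f_t(T_B)+Z_t'.$$
Since $T_0$ and the padding are fixed, $\Pi$ determines all the answers. The likelihood of $\Pi$ is a function of $A$ times a function of $B$. So under the null distribution, $A$ and $B$ are independent given $\Pi$.

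The variable $X_t$ is independent of $\epsilon_t$, and $\mathbb EX_t^{-1/2}=\sqrt\pi$. Hence $\mathbb E\sum_tc_t\le\sqrt\pi k(\epsilon+\epsilon')=O(\gamma N^{5/2}+N)$. Apply Lemma 4.1 to $T_A$, treating $B$, the $X_t$ and the $Z_t'$ as coins, and then symmetrically to $T_B$. As $\ln|\mathcal U|=O(N)$,
$$I(A,B;\Pi)\le I(A;\Pi\mid B)+I(B;\Pi\mid A)=O(\gamma^{2/3}N^2+N).$$
By Lemma 4.2, the advantage of any test is $O(\gamma^{2/3})+o(1)$. For small $\gamma$ and large $N$, this is a contradiction. ∎

**4.5 Proof of Theorem 4.2.** Let $\Xi$ have independent standard Laplace entries above the diagonal. The noise in the score of a fixed optimal ranking has mean zero. So the expected loss in score is at most $(D/s)\,\mathbb E\max_\sigma S_\Xi(\sigma)$.

Write positions with $h$ bits, and group the pairs of items by the first bit $\ell$ at which their positions under $\sigma$ differ. Group $\ell$ has at most $2m^22^{-\ell}$ pairs. Its contribution depends only on the first $\ell$ bits of each position, for which there are at most $2^{\ell m}$ choices. By Bernstein's inequality and a union bound, the expected maximum of this contribution is $O(\sqrt{m^3\ell2^{-\ell}}+\ell m)$. The sum over $\ell\le h$ is $O(m^{3/2})$. Dividing the loss by $2D$ gives the theorem. ∎

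**4.6 Proof of Theorem 4.3.** P-PIVOT makes a fixed number of queries, polynomial in $m$. We condition on every noise variable being at most $O(\log 2m)$ times its scale. This keeps the variables independent and symmetric, and does not increase their variances. We may ignore events of probability $O(1/m)$, including the one just excluded, because error is at most 1 and $q\le m$.

Define the symmetric convex sets
$$\mathcal Y=\frac1m\sum_iu_i\otimes\mathcal B\ \supseteq\mathcal Z,\qquad\mathcal Y'=\frac1q\sum_tu_{j_t}\otimes\mathcal B,$$
with support functions $\mu(v)=\max_{y\in\mathcal Y}(y,v)$ and $\mu'(v)=\max_{y\in\mathcal Y'}(y,v)$. The vectors $w_\theta$ range over $2\mathcal Y'$. Let $\Sigma=\frac1m\sum_iu_iu_i^*$.

LEMMA 4.5. *With probability $1-O(1/m)$, all of the following hold after Step 1, for some $\delta=\tilde O(q^{-1/2})$.*

(a) $\|\hat G-G\|=\tilde O(1/q)$.

(b) $\Sigma\preceq2UU^*+\tilde O(1/q)\,I$.

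(c) *For every $z\in\mathcal Y$ there is $w\in2\mathcal Y'$ with $\mu(z-w)\le\delta^2$ and $\|z-w\|\le3\delta$.*

*Proof.* Part (a) is the matrix Bernstein inequality, applied to a $q\times q$ matrix with independent noise of scale $q^{-3/2}$.

For (b), let $\lambda=C\log(2m)/q$ for a large constant $C$. If $\lambda\ge1$, the claim follows from $\Sigma\preceq I$. Otherwise apply (T5), in the span of the $u_i$, to the matrices
$$\tfrac1q(\Sigma+\lambda I)^{-1/2}(u_{j_t}u_{j_t}^*+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
They have norm at most $2/(\lambda q)$, and their sum has mean $I$. This gives $UU^*+\lambda I\succeq(\Sigma+\lambda I)/2$.

For (c), note that $\mu'(v)$ is the sample mean of $\max_{b\in\mathcal B}(u_i\otimes b,v)$ over the pivots, and $\mu(v)$ is its expectation. The set $\mathcal B$ has at most $4m^2$ extreme points. For $v$ in the unit ball, (T2) therefore gives $\ln\mathcal N(\eta)=\tilde O(\eta^{-2})$. By (T4) with $\eta_0=1/q$ and McDiarmid's inequality, with probability $1-O(1/m)$,
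$$|\mu(v)-\mu'(v)|\le\delta\|v\|\quad\text{for all }v.$$
For $v\in\mathcal Y$ we have $\|v\|^2\le\mu(v)$. Hence $\mu(v)\le\mu'(v)+\delta^2/2+\mu(v)/2$, that is, $\mu(v)\le2\mu'(v)+\delta^2$. By the minimax theorem,
$$\min_{w\in2\mathcal Y'}\mu(z-w)=\max_{v\in\mathcal Y}\big[(z,v)-2\mu'(v)\big]\le\delta^2 .$$
For a minimizer $w$, the vector $y=z-w$ satisfies $\|y\|^2=(z,y)-(w,y)\le\mu(y)+2\mu'(y)\le3\delta^2+2\delta\|y\|$. So $\|y\|\le3\delta$. ∎

We now condition on an outcome of Step 1 that satisfies Lemma 4.5.

LEMMA 4.6. $\mathbb E\sup_{\theta\in\Theta}|\hat L(\theta)-L(w_\theta)|=\tilde O(1/q)$.

*Proof.* We first show that, for a uniform item $i$, the error $e=\hat\pi_i^{(k)}-\pi_i$ satisfies
$$\|e\|^2=\tilde O(1/k)\ \text{ always},\qquad\|\mathbb E\,ee^*\|=\tilde O(1/k^2).\tag{4.1}$$
This is trivial for $k=1/2$. For $k\ge1$, the error is the noise vector minus $(I-P_k)\pi_i$. The noise vector obeys both bounds, because it is $V$ applied to $4k$ independent centered variables of scale $1/k$.

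The matrix $G$ is positive semidefinite with trace 1, so its eigenvalues after the first $k$ are at most $1/k$. Lemma 4.5(a) and Weyl's inequality give $\|G(I-P_k)\|=\tilde O(1/k)$. Therefore
$$\|(I-P_k)\pi_i\|^2\le\|(I-P_k)G(I-P_k)\|=\tilde O(1/k).$$
By Lemma 4.5(b), $\mathbb E\,\pi_i\pi_i^*=U^*\Sigma U\preceq2G^2+\tilde O(1/q)\,G$. Multiplying on both sides by $I-P_k$ gives a matrix of norm $\tilde O(1/k^2)$. This proves (4.1).

Since each $b(p)$ is a unit vector,
$$|\psi(\pi+e,\theta)-\psi(\pi,\theta)|^2\le\langle\theta,(ee^*\otimes I)\theta\rangle.\tag{4.2}$$
The expectations of the levels in $\hat L$ telescope to $2\,\mathbb E\psi(\hat\pi^{(q)}_i,\theta)$. By (3.3), (4.1), (4.2) and Lemma 4.5(a), we get $|\mathbb E\hat L(\theta)-L(w_\theta)|=\tilde O(1/q)$ for every $\theta$. It remains to bound the uniform deviation of each level from its mean, which we do with (T4).

Fix $k$. Each sampled item has two error vectors, of levels $k$ and $k/2$. By (4.2), $R^2$ is at most a constant times the sum of the norms of their two empirical second-moment matrices. So $R=\tilde O(1)$ always. By (4.1) and (T5),
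$$\mathbb ER^2=\tilde O\Big(\frac1{k^2}+\frac1{k|I_k|}\Big)=\tilde O(k^{-2}).$$

The summands of level $k$ are determined to within $4\eta$ once the following two families are known to within $\eta$.

- The values $(u_i\otimes b(p),Jw_\theta)$, for all $i$ and $p$. The set $2\mathcal Y'$ lies in the convex hull of at most $4m^3$ points of norm at most 2. Cover it by balls of radius $\sqrt\eta$ using (T3), and cover each ball using (T2). This takes $\exp(\tilde O(1/\eta))$ sets. For $\eta\ge4$, one set suffices.
- The values $(e\otimes b(p),J\theta)$, for all sampled errors $e$ and all $p$. By (4.1) and (T2), this takes $\exp(\tilde O(1/(k\eta^2)))$ sets.

With $\eta_0=1/q$, the entropy integral is $\tilde O(\sqrt R+k^{-1/2})$, and its expectation is $\tilde O(k^{-1/2})$. Dividing by $\sqrt{|I_k|}=q/\sqrt k$ gives $\tilde O(1/q)$. There are only $1+\log_2q$ levels. ∎

LEMMA 4.7. *The guess chosen in Step 3 satisfies $\mathbb E\,\Phi(g)\ge\max_{\mathcal Z}Q-\tilde O(1/q)$.*

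*Proof.* Take any candidate $g=(w_\theta)_+$ and a maximizer $z^*$ of $F_g$. Approximate $z^*$ by $w$ as in Lemma 4.5(c), and put $y=0\oplus(w-z^*)_-$. Since $\mathcal B$ is a product of symmetric sets, $\mu(y)\le\delta^2$. By (3.2) and the first expression for $L$,
$$\Phi(g)\le\min_{\theta_-}L(w_\theta)\le L(g\oplus z_-^*)+4\mu(y)+\|y\|^2\le\Phi(g)+13\delta^2 .$$
Applying Lemma 4.5(c) to a maximizer of $Q$ shows that some candidate has $\Phi\ge\max_{\mathcal Z}Q-9\delta^2$. The chosen candidate therefore loses at most $22\delta^2+2\sup_\theta|\hat L(\theta)-L(w_\theta)|$. Now apply Lemma 4.6. ∎

LEMMA 4.8. *Given $g$, Step 4 produces $x$ with $\mathbb EF_g(z_x)\ge\Phi(g)-\tilde O(1/q)$.*

*Proof.* Write $F=F_g$, and let $z^*=\frac1m\sum_i\phi_i^*$ maximize it, with $\phi_i^*\in\operatorname{conv}\{u_i\otimes b(p)\}_p$. Let $\phi_t=u_{i_t}\otimes b(x(i_t))$ and $R_t=t\,\mathbb E[F(z^*)-F(z_t)]$.

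By optimality, each $\phi_i^*$ maximizes $(\nabla F(z^*),\cdot)$ over its own convex hull. Each $i_t$ is uniform, so $\mathbb E(\nabla F(z^*),z^*-z_t)\ge0$. Expanding $F$ at $z^*$ gives
$$R_t\ge t\,\mathbb E\|(z_t-z^*)_-\|^2.\tag{4.3}$$

Let $\nabla_t=\nabla F(z_{t-1})$. The noise in Step 4 is bounded, so $(\nabla_t,\phi_t)\ge(\nabla_t,\phi^*_{i_t})-\zeta$ with $\zeta=\tilde O(1/q)$. Since $z_t=z_{t-1}+(\phi_t-z_{t-1})/t$ and $F$ is concave,
$$\begin{aligned}tF(z_t)&\ge tF(z_{t-1})+(\nabla_t,\phi_t-z_{t-1})-4/t\\&\ge(t-1)F(z_{t-1})+F(z^*)+(\nabla_t,\phi_{i_t}^*-z^*)-\zeta-4/t.\end{aligned}$$

Let $y_t$ be the mean of $\phi_i^*-z^*$ over the $m-t+1$ items not visited before step $t$. It is the conditional expectation of $\phi_{i_t}^*-z^*$ given the past. The formulas for sampling without replacement give $\mathbb Ey_t=0$ and $\mathbb E\|y_t\|^2\le\frac{t-1}{(m-1)(m-t+1)}$. We may therefore subtract $\nabla F(z^*)$ from $\nabla_t$ in $\mathbb E(\nabla_t,y_t)$. The difference has norm $2\|(z_{t-1}-z^*)_-\|$, so (4.3) and Cauchy–Schwarz give
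$$|\mathbb E(\nabla_t,y_t)|\le2\sqrt{\frac{R_{t-1}}{(m-1)(m-t+1)}}\le\frac{R_{t-1}}{m-1}+\frac1{m-t+1}.$$
Hence
$$R_t\le\Big(1+\frac1{m-1}\Big)R_{t-1}+\frac1{m-t+1}+\frac4t+\zeta .$$
As $R_0=0$, we get $R_m=O(\log m+m\zeta)$. Finally, $z_m=z_x$ and $q\le m$. ∎

Since $Q\ge F_g$, Lemmas 4.7 and 4.8 give $\mathbb EQ(z_x)\ge\max_{\mathcal Z}Q-\tilde O(1/q)$. By (3.1), the error is $\tilde O(1/q)$.

For the second claim of Theorem 4.3, take the largest power of two $q\le m$ for which the cost bound in Proposition 3.1 is at most $s$. When $s\le m^{5/2}$, this gives $1/q=\tilde O(m/s+s^{-2/5})$. If no $q$ qualifies, then $s=\tilde O(m)$ and any output meets the bound. ∎

## 5 Related Work

Hay et al. [11] proved the $O(m\log m/s)$ guarantee for P-SAMPLE and analyzed P-SORT under the Mallows model. Alabi et al. [1] gave worst-case guarantees for two efficient counting algorithms. In our normalization, one has ratio $5+\xi$ and additive error $\tilde O(m/s)$, and the other has ratio $1+\xi$ and additive error $O(m^2/s)$. They also proved the packing lower bound.

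Hillebrand et al. [12] improved these guarantees to ratio 2 with error $\tilde O(m/s)$ and ratio $1+\xi$ with error $\tilde O(m^{13/7}/s)$, using mechanisms that go beyond Definition 1. Guarantees with ratio above 1 do not conflict with Theorem 4.1. The same authors observed that unbiased Gaussian noise on all pairs largely cancels in every score. Theorem 4.2 is the Laplace analogue, with the logarithm removed by the dyadic argument known from random tournaments [7]. Their later work [13] studies the margin needed to release a winner privately. We know of no earlier lower bound for rank aggregation that separates noisy counts from general private algorithms.

Our lower bound draws on several existing ideas. The information revealed by a general private algorithm is $O(\epsilon n)$ [18]. The smaller bound in Lemma 4.1 uses a Bayesian version of the potential argument behind private multiplicative weights [9]. Lemma 4.2 combines a direct-sum argument from information complexity [2] with the Fourier argument for two-source extractors [4]. Sparse parities are a standard source of limited independence [19], and the cancelling rankings in Lemma 4.4 follow McGarvey [17].

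P-PIVOT follows the pattern of solving a sample and extending it greedily, as in dense Max-Cut [16]. Its guesses are Nyström approximations [23], its estimator is a multilevel Monte Carlo estimator [8], and its last pass is a Frank–Wolfe iteration. Feldman, Guzmán and Vempala [6] used Kashin representations to estimate vectors from statistical queries.

## 6 Conclusion

We determined, up to polylogarithmic factors, the worst-case additive error that rank aggregation can achieve from sequentially composed Laplace counts. Such counts are essentially as good as any $\epsilon$-private method while $\epsilon n\le m^{5/3}$. Once $\epsilon n\ge m^{5/2}$, their error exceeds that of P-SAMPLE by a factor of $\Omega(\sqrt m/\log m)$, whichever counts are asked. This gives a worst-case form of the suggestion in [11] that the choice of method should depend on signal strength.

Two questions remain open. The first is whether the lower bound extends to vector-valued Laplace queries that exploit parallel composition, which Lemma 4.1 does not handle. The second is how closely the rates of P-PIVOT can be approached in polynomial time.
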